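\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand\ang[1]{\left\langle #1 \right\rangle}

\title{A short proof of non-invariance for the spatial AK model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the positivity of capital in the spatial AK growth model on the circle, with heterogeneous technology and population. Ricci proved that the explicit optimal consumption of the usual auxiliary problem can drive non-negative capital below zero, both in $L^{2}(S^{1})$ and in $C(S^{1})$. We prove both statements at once, with no additional assumptions, by computing one difference quotient at the initial time. We also deduce that some strictly positive initial data lead to negative capital, a case that Ricci left open.
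\end{abstract}

\noindent\textbf{AMS}: 49K20, 93C20, 47D06

\section{Introduction}
Pointwise state constraints are a major obstacle to solving spatial growth models explicitly. A common remedy is to impose the constraint only on an aggregate quantity, solve the resulting \emph{auxiliary problem}, and check afterwards whether its solution meets the pointwise constraint.

We study this last step for the spatial AK model of \cite{BCF,BFFG}. Under the optimal consumption of the auxiliary problem, the capital $K(t,\theta)$ at location $\theta\in S^{1}$ obeys
\begin{equation}\label{eq:closed}
\begin{cases}
\frac{\partial K}{\partial t}(t,\theta)=\sigma\frac{\partial^{2}K}{\partial\theta^{2}}(t,\theta)+A(\theta)K(t,\theta)-\psi(\theta)\int_{S^{1}}K(t,\xi)b_{0}(\xi)\,d\xi,\\
K(0,\theta)=K_{0}(\theta),
\end{cases}
\end{equation}
where $\psi$ and $b_{0}$ are strictly positive functions determined by the data of the model. The question is whether $K_{0}\geq0$ forces $K\geq0$.

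Calvia, Federico and Gozzi \cite[Corollary 5.14]{CFG} obtained positivity, under suitable assumptions, for initial data uniformly close to a steady state. For the model on a finite network, the theory of Metzler matrices gives parameters for which positivity is always preserved \cite[Theorem 5.7]{networks}. Ricci \cite[Theorems 3.2 and 3.3]{Ricci} showed that on the circle there are no such parameters: the positive cone is not invariant for Equation \eqref{eq:closed}, either in $L^{2}(S^{1})$ or in $C(S^{1})$. His proof, the only one we know of in the literature, rests on the invariance criterion of Cannarsa, Da Prato and Frankowska \cite{CDF}. It estimates the Dini derivative of the distance from the cone, separately for the two norms, and then violates the criterion with a family of sign-changing piecewise polynomials.

In this note we obtain both theorems directly from the definition of a solution (Theorem \ref{thm:main}). If an arc starts with no capital, it produces nothing and receives nothing by diffusion, to first order in time. It still consumes, because consumption is proportional to aggregate capital, and so its capital becomes negative. The argument needs no invariance criterion and no distance function, and one explicit initial datum serves for all parameters and both spaces. By continuous dependence, some strictly positive data also leave the positive cone (Corollary \ref{cor:strict}). This answers a question raised in \cite[Section 5]{Ricci}.

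The idea of differentiating at a boundary point of a set is classical, and we do not claim it. It is the easy direction of Nagumo's tangency condition \cite{Nagumo} and, for semigroups, of the \emph{positive minimum principle} \cite[Chapters B-II and C-II]{Arendt}, whose matrix version is the Metzler condition. The role of the nonlocal consumption term was pointed out in \cite{Ricci}. Our contribution is the observation that this elementary test proves the whole result, together with the consequences drawn from it.

Section \ref{sec:control} recalls the control problem behind Equation \eqref{eq:closed}. Section \ref{sec:positive} contains the proof, Section \ref{sec:strict} treats strictly positive data, and Section \ref{sec:conclusions} concludes.

\section{The Optimal Control Problem}\label{sec:control}
This section only fixes the setting, which is that of \cite{Ricci}.

\subsection{Preliminaries}
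Let $S^{1}=\RR/\mathbb{Z}$, and let $E$ be either $L^{2}(S^{1};\RR)$ or $C(S^{1};\RR)$ with its usual norm. By an \emph{arc} we mean a nonempty open arc of $S^{1}$. We write $\ang{f,g}:=\int_{S^{1}}fg\,d\theta$, and denote the positive and the strictly positive cone by
\[
E^{+}:=\{f\in E\,|\,f\geq0\},\qquad E^{++}:=\{f\in E\,|\,f>0\}.
\]
In $L^{2}$, pointwise relations are meant almost everywhere.

\subsection{The planner control problem}
Fix $\sigma,\rho>0$, $q\geq0$ and $\gamma>0$ with $\gamma\neq1$. The technology $A$ and the population density $\eta$ are strictly positive, bounded and measurable on $S^{1}$, and they are continuous if $E=C(S^{1};\RR)$. The operator
\[
Lf:=\sigma f''+Af
\]
generates a strongly continuous semigroup $e^{tL}$ on $E$. Its domain $D(L)$ is $H^{2}(S^{1};\RR)$ if $E=L^{2}(S^{1};\RR)$, and $C^{2}(S^{1};\RR)$ if $E=C(S^{1};\RR)$.

Given $K_{0}\in E^{+}$, the planner chooses a consumption $C\geq0$ to maximize
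\[
\int_{0}^{+\infty}e^{-\rho t}\int_{S^{1}}\frac{C(t,\theta)^{1-\gamma}}{1-\gamma}\,\eta(\theta)^{q}\,d\theta\,dt,
\]
subject to $K'=LK-\eta C$, $K(0)=K_{0}$, and the constraint $K(t)\in E^{+}$ for all $t\geq0$.

\subsection{The auxiliary control problem}
Let $\lambda_{0}$ be the principal eigenvalue of $L$, with continuous eigenfunction $b_{0}>0$. The auxiliary problem only asks that $\ang{K(t),b_{0}}\geq0$. Under the standing assumption $\rho>\lambda_{0}(1-\gamma)$, its optimal consumption $C^{*}$ is given by \cite[Theorem 5.7]{CFG}
\[
\eta\,C^{*}(t)=\ang{K(t),b_{0}}\psi,\qquad \psi:=\eta^{\frac{q+\gamma-1}{\gamma}}(\alpha b_{0})^{-\frac{1}{\gamma}}\in E^{++},
\]
where $\alpha>0$ is a constant whose value we do not need.\footnote{The condition $\psi\in E$ is automatic if $\eta$ is bounded away from zero, and in particular if it is continuous. Otherwise it is part of the setting, since without it Equation \eqref{eq:closed} is not an equation in $E$. In \cite{Ricci}, $\psi$ is taken to be bounded.} Substituting $C^{*}$ in the state equation gives Equation \eqref{eq:closed}. As usual, its solution is the \emph{mild solution}, that is, the unique continuous function $K:[0,+\infty)\to E$ with
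\begin{equation}\label{eq:mild}
K(t)=e^{tL}K_{0}-\int_{0}^{t}\ang{K(s),b_{0}}\,e^{(t-s)L}\psi\,ds,\qquad t\geq0.
\end{equation}

\begin{rem}
Well-posedness is standard \cite[Section 3.2]{CFG}. Adding a bounded operator to the generator of a strongly continuous semigroup gives another such generator \cite[Theorem III.1.3]{EN}. This applies to $Ff:=Lf-\ang{f,b_{0}}\psi$, and $K(t)=e^{tF}K_{0}$.
\end{rem}

\section{Non-invariance in the positive cone}\label{sec:positive}

\subsection{General strategy}
The cone $E^{+}$ is \emph{invariant} if $K_{0}\in E^{+}$ implies $K(t)\in E^{+}$ for all $t\geq0$. To disprove this, we follow the total capital of an arc that is initially empty. One suitable initial datum is
\begin{equation}\label{eq:datum}
k(\theta):=\bigl(\max\{\sin2\pi\theta,\,0\}\bigr)^{3},
\end{equation}
which is of class $C^{2}$, non-negative, nonzero, and vanishes on the arc $(1/2,1)$.

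\subsection{The cases $E=L^{2}(S^{1};\RR)$ and $E=C(S^{1};\RR)$}

\begin{thm}\label{thm:main}
In the setting of Section \ref{sec:control}, let $E=L^{2}(S^{1};\RR)$ or $E=C(S^{1};\RR)$. Then $E^{+}$ is not invariant for Equation \eqref{eq:closed}. More precisely, if $K_{0}\in D(L)\cap E^{+}$ is nonzero and vanishes on an arc $I$, then $\int_{I}K(t,\theta)\,d\theta<0$ for all sufficiently small $t>0$.
\end{thm}

\begin{proof}
Subtract $K_{0}$ from \eqref{eq:mild}, divide by $t$ and let $t\downarrow0$. Since $K_{0}\in D(L)$ and the integrand is continuous in $(s,t)$,
\begin{equation}\label{eq:limit}
\frac{K(t)-K_{0}}{t}\longrightarrow\sigma K_{0}''+AK_{0}-\ang{K_{0},b_{0}}\psi\qquad\text{in }E.
\end{equation}
On $I$ we have $K_{0}=K_{0}''=0$. Integration over $I$ is continuous on $E$, so
\[
\frac{1}{t}\int_{I}K(t,\theta)\,d\theta\longrightarrow-\ang{K_{0},b_{0}}\int_{I}\psi(\theta)\,d\theta.
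\]
This limit is strictly negative, because $b_{0},\psi>0$ and $K_{0}$ is non-negative and nonzero. Hence, for small $t>0$, the integral of $K(t)$ over $I$ is negative and $K(t)\notin E^{+}$. Taking $K_{0}=k$ shows that $E^{+}$ is not invariant.
\end{proof}

\begin{rem}
If $E=C(S^{1};\RR)$, the convergence in \eqref{eq:limit} is uniform and $\min\psi>0$. For small $t>0$, capital is therefore negative at every point of $I$.
\end{rem}

\begin{rem}
Equation \eqref{eq:closed} is linear, so multiplying $K_{0}$ by a constant $\overline{K}>0$ does not change the sign of the solution. The initial profile simulated in \cite[Section 4]{Ricci} is $C^{1}$ and piecewise polynomial, hence in $H^{2}$, and it vanishes on an arc. Theorem \ref{thm:main} thus applies to it for every $\overline{K}>0$. The non-negativity reported there for $\overline{K}=10$ does not hold for the exact solution.
\end{rem}

\section{Non-invariance in the strictly positive cone}\label{sec:strict}
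The loss of positivity survives small perturbations of the initial datum. Set
\[
\mathcal{N}:=\{K_{0}\in E^{+}\,|\,e^{tF}K_{0}\notin E^{+}\text{ for some }t>0\}.
\]
These are the initial data for which $C^{*}$ violates the planner's constraint.

\begin{cor}\label{cor:strict}
In the setting of Section \ref{sec:control}, the following statements hold.
\begin{enumerate}
\item[(i)] For both choices of $E$, the set $\mathcal{N}$ is relatively open in $E^{+}$. It contains $k+\varepsilon$ for all sufficiently small $\varepsilon>0$, where $k$ is given by \eqref{eq:datum}. In particular, $E^{++}$ is not invariant for Equation \eqref{eq:closed}.
\item[(ii)] If $E=L^{2}(S^{1};\RR)$, then $\mathcal{N}$ is also dense in $E^{+}$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) The cone $E^{+}$ is closed and each operator $e^{tF}$ is continuous. Hence
\[
\mathcal{N}=E^{+}\cap\bigcup_{t>0}\{f\in E\,|\,e^{tF}f\notin E^{+}\}
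\]
is relatively open. By Theorem \ref{thm:main} it contains $k$, and so it contains $k+\varepsilon\in E^{++}$ for small $\varepsilon>0$.

(ii) By cutting off and mollifying, the nonzero, non-negative smooth functions with compact support in $(0,1)$ are dense in $E^{+}$. Each of them vanishes on an arc around $0$, and so lies in $\mathcal{N}$ by Theorem \ref{thm:main}.
\end{proof}

\begin{rem}
Statement (ii) is compatible with the positivity result of \cite{CFG}, where the distance from the steady state is measured in the sup-norm.
\end{rem}

\section{Conclusions}\label{sec:conclusions}
The non-invariance of the positive cone comes from two features of Equation \eqref{eq:closed}: the operator $L$ is local, while consumption at each location responds to capital everywhere. The proof uses neither the formula for $\psi$ nor the fact that $b_{0}$ is an eigenfunction. It also explains the contrast with the network model of \cite{networks}. On a network, an empty node can be linked directly to all the others, so that capital flows in at first order in time and may offset consumption.

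By Corollary \ref{cor:strict}, strict positivity of the initial capital does not guarantee that the auxiliary solution is admissible. We have not characterized the set $\mathcal{N}$, nor determined the planner's optimal consumption for initial data in it.

\end{document}
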